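\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tp}{\mathsf{T}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal parameter estimation for the discretely observed fractional Ornstein-Uhlenbeck process with unknown L\'evy jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the estimation of $\lambda$, $\sigma$ and $H\neq\frac12$ in the equation $dY_t=-\lambda Y_tdt+\sigma dW^H_t+dZ_t$, observed with any vanishing mesh. Here $W^H$ is a fractional Brownian motion and $Z$ is an independent L\'evy process with unknown L\'evy measure and jump activity at most $r$. For $rH<1$, the Hurst exponent is estimated at the parametric rate, and the exact minimax constant is found outside one critical order of the mesh. The jumps cost nothing when $H\le\frac14$. When $H>\frac14$, they cost nothing below an explicit threshold and multiply the risk by an explicit factor above it. For $rH\geq1$, $r<2$ and $H\neq\frac34$, the minimax rate is determined. The drift is estimated at the optimal rate throughout.
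\end{abstract}

\section{Introduction}

The estimation of the Brownian part of a discretely observed process with jumps is well understood. It is governed by an exponent $r$ such that the $r$-th powers of the jumps are summable. For $N$ observations on a fixed interval, Jacod and Reiss \cite{JR} proved that the minimax rate for the diffusion coefficient is $\sqrt N$ when $r\le1$, but only $(N\log N)^{(2-r)/2}$ when $1<r<2$, even among L\'evy processes. The rate $\sqrt N$ can be recovered if the small jumps are close to those of a stable process \cite{JT}. Efficient drift estimators for L\'evy-driven Ornstein-Uhlenbeck processes are given in \cite{Mai}.

The fractional counterpart of this problem concerns the solution of
$$dY_t=-\lambda Y_t\,dt+\sigma\,dW^H_t+dZ_t,$$
where $W^H$ is a fractional Brownian motion (fBM) and $Z$ is a L\'evy process. For $Z=0$, Brouste and Iacus \cite{BI} estimated all three parameters. They obtain $(H,\sigma)$ from generalized quadratic variations \cite{IL}, and then $\lambda$ from the empirical second moment when $\frac12<H<\frac34$. Other values of $H$ and fixed meshes were treated in \cite{HNZ,HH}, and the efficiency bound for $(H,\sigma)$ in the fBM model was found in \cite{BF}. The general equation described in \cite{BI} also has a L\'evy term, but the two noises are allowed together only for $H=\frac12$. Their combination is a real obstacle for estimation: when $H>\frac12$, a single jump dominates the quadratic variation on a fixed interval.

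Two groups of works address such combinations. In the first, the additional noise is Brownian. The thresholds $\frac14$ and $\frac34$ then decide identifiability on a fixed interval \cite{Ch,vZ}, and estimators and optimality results are available \cite{CDL,CDM,CK,CSZ}. In the second, it has jumps. Bibinger and Sonntag \cite{BS} showed that a standard estimator of $H$ withstands jumps when $H$ is small. The closest work is that of Mies and Podolskij \cite{MP}, who construct asymptotically Gaussian estimators in a parametric model containing the sum of an fBM and a symmetric $\beta$-stable process. On a fixed interval, they require $H<\frac1\beta+\frac14$.

None of these works determines how well $H$ can be estimated when the L\'evy measure is unknown. This paper answers that question, for a fixed or growing horizon and with no condition on the speed at which the mesh vanishes. On a fixed interval, the local minimax mean squared error for $H\ne\frac12$ is as follows.
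\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
$H\le\frac14$, or $rH<\frac12$ & $\Gamma_0/N$, as without jumps\\
$H>\frac14$ and $\frac12<rH<1$ & $\Gamma_*/N$, with $\Gamma_0<\Gamma_*<\infty$\\
$rH\ge1$ and $\frac12<H<\frac34$, $r<2$ & of order $N^{-1+4(H-1/r)}$\\
$rH\ge1$ and $H>\frac34$, $r<2$ & of order $N^{-(2/r-1)/(2H-1)}$\\
\hline
\end{tabular}
\end{center}
The constants are given in \eqref{eq:Gamma}. Thus the loss of rate found in \cite{JR} for $\frac12<rH<1$ is peculiar to $H=\frac12$. For every other $H$ it is at most a loss in the constant. Moreover, no L\'evy process of activity $r<2$ can hide an fBM, so the restriction $H<\frac1\beta+\frac14$ is not needed for $(H,\sigma)$.

Several tools are borrowed. Empirical characteristic functions are used in \cite{JR,JT,MP}, and lagged statistics remove a Brownian component in \cite{CDL,CDM}. A scale is selected from noisy fractional data in \cite{GH,CK}. The idea of imitating a Gaussian variance by small jumps comes from \cite{JR}.

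Section \ref{sec:model} gives the assumptions and notation. Section \ref{sec:est} constructs the estimators and establishes their limit behavior. Section \ref{sec:opt} proves their optimality and lists the boundary cases left open.

\section{Model specification}\label{sec:model}

Let $Y$ solve
\begin{equation}\label{eq:model}
Y_t=y_0-\lambda\int_0^tY_x\,dx+\sigma W^H_t+Z_t,
\end{equation}
where $W^H$ is a standard fBM and $Z$ is an independent L\'evy process. The parameter $\vartheta=(\lambda,\sigma,H)$ lies in $\Theta=[\underline\lambda,\overline\lambda]\times[\underline\sigma,\overline\sigma]\times\mathcal H$. Here $0<\underline\lambda<\overline\lambda$, $0<\underline\sigma<\overline\sigma$, and $\mathcal H=[h_0,\frac12-h_0]\cup[\frac12+h_0,1-h_0]$ for a small $h_0>0$.

Fix $r\in(0,2]$ and $A>0$. All that is known about $Z$ is that it belongs to the class $\mathcal Z_r$ of L\'evy processes whose L\'evy measure $\nu$ and Gaussian variance $\varsigma^2$ satisfy
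$$|\Es Z_1|+\varsigma^2+\int(|x|^r+x^4)\,\nu(dx)\le A,\qquad\text{with }\varsigma=0\text{ if }r<2.$$
Heavy tails are discussed in Remark \ref{rem:tails}. We observe $X_k=Y_{k\Delta}$, $0\le k\le N$, and assume only that
$$\Delta=\Delta_N\longrightarrow0,\qquad T=N\Delta\ge1 .$$

\emph{All limit statements hold along arbitrary sequences $(\vartheta_N,Z_N)\in\Theta\times\mathcal Z_r$ such that $H_N$ tends to an interior point $H_0$ of $\mathcal H$.} They are therefore locally uniform in $\vartheta$ and uniform in $Z$. The index $N$ is omitted. Positive constants $c,C$ do not depend on $N$. An estimator takes an arbitrary value when its formula is undefined.

Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^\pi g(\xi)d\xi$ and $\|g\|^2=\langle g^2\rangle$, and put
$$\delta=\lambda\Delta,\qquad s=\sigma\Delta^H,\qquad\varepsilon=\Delta^{1-rH},\qquad\rho=\Delta^{2H-2/r}.$$
Solving \eqref{eq:model} over one step gives
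\begin{equation}\label{eq:U}
U_k:=X_k-e^{-\delta}X_{k-1}=sG_k+\zeta_k,
\end{equation}
where
$$G_k=\Delta^{-H}\int_{(k-1)\Delta}^{k\Delta}e^{-\lambda(k\Delta-t)}dW^H_t,\qquad\zeta_k=\int_{(k-1)\Delta}^{k\Delta}e^{-\lambda(k\Delta-t)}dZ_t.$$
The $\zeta_k$ are i.i.d. and independent of $G$. The L\'evy-Khintchine formula and the inequality $1-\cos y\le2|y|^r$ give
\begin{equation}\label{eq:psi}
\Es e^{iu(\zeta_2-\zeta_1)}=e^{-\psi(u)},\qquad0\le\psi(u)\le4A\Delta|u|^r.
\end{equation}

The sequence $G$ is centered, stationary and Gaussian. Its covariance is $\gamma(j)=\langle f\cos j\xi\rangle$, where
$$f(\xi)=f_{H,\delta}(\xi)=c_H|1-e^{-\delta-i\xi}|^2\sum_{k\in\mathbb Z}\frac{|\xi+2\pi k|^{1-2H}}{\delta^2+(\xi+2\pi k)^2}$$
and $c_H=\Gamma(2H+1)\sin\pi H$. Since $|1-e^{-\delta-i\xi}|^2\asymp\delta^2+\xi^2$, isolating the term $k=0$ shows that, uniformly in $H\in\mathcal H$, $0\le\delta\le1$ and $0<|\xi|\le\pi$,
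\begin{equation}\label{eq:f}
\begin{gathered}
f\asymp|\xi|^{1-2H}+\delta^2,\qquad|\partial_H\log f|\le C(1+|\log|\xi||),\\
|\partial_H\log f+2\log|\xi||\le C\quad\text{if }H>\tfrac12 .
\end{gathered}
\end{equation}

Finally, let $f_0=f_{H_0,0}$ be the spectral density of fractional Gaussian noise, and let $\ell=\partial_H\log f_{H,0}|_{H=H_0}$. The function $1/f_0$ is square integrable exactly when $H_0>\frac14$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_0=\frac2{\min_\alpha\|\ell+\alpha\|^2},\qquad
\Gamma_*=\begin{cases}\Gamma_0,&H_0\le\frac14,\\[4pt]\dfrac2{\min_{\alpha,\beta}\|\ell+\alpha+\beta/f_0\|^2},&H_0>\frac14 .\end{cases}
\end{equation}
The constant $\Gamma_0$ is the efficient variance without jumps \cite{BF}. Both constants are finite, because $\ell\sim-2\log|\xi|$ at the origin while $1/f_0\asymp|\xi|^{2H_0-1}$.

\section{Estimation procedure}\label{sec:est}

We first estimate $H$ and $\sigma$ as if $\lambda$ were known. Section \ref{sec:lambda} shows that $\lambda$ can be replaced by an estimator at no cost.

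\subsection{Estimation of $H$ and $\sigma$ with cosine variations when $rH<1$}

By \eqref{eq:U}, the L\'evy part of $U_{k+j}-U_k$ has the same law for all lags $j\ge1$. The Gaussian part does not, as $H\ne\frac12$. Precisely,
\begin{equation}\label{eq:key}
-\log\Es\cos u(U_{k+j}-U_k)=u^2s^2d_j+\psi(u),\qquad d_j=d_j(H,\delta)=\gamma(0)-\gamma(j).
\end{equation}
The unknown L\'evy measure enters this exact identity through a single number. With the circular convention $U_{N+k}=U_k$, define the cosine variations and their logarithms by
$$S_j(u)=\frac1N\sum_{k=1}^N\cos u(U_{k+j}-U_k),\qquad L_j(u)=-\log S_j(u).$$
For an integer $m\ge1$ and $i=1,2$, put
$$Q_i=\frac1m\sum_{j=im}^{(i+1)m-1}\big(L_{j+m}(u)-L_j(u)\big),\qquad q_i(H)=\frac1m\sum_{j=im}^{(i+1)m-1}(d_{j+m}-d_j).$$
The ratio estimators are
\begin{equation}\label{eq:ratio}
\widehat H(m,u)\in\arg\min_{H\in\mathcal H}\Big|\frac{q_2(H)}{q_1(H)}-\frac{Q_2}{Q_1}\Big|,\qquad
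\widehat\sigma(m,u)^2=\frac{Q_1}{u^2\Delta^{2\widehat H}q_1(\widehat H)},
\end{equation}
where $\widehat H=\widehat H(m,u)$.

\begin{lem}\label{lem:ratio}
We have $q_i(H)=(2H-1)m^{2H-2}\tilde q_i(H)$ where, uniformly in $m\ge1$, $H\in[h_0,1-h_0]$ and small $\delta$,
$$\tilde q_i\asymp1,\qquad|\tilde q_i'|\le C,\qquad(\tilde q_2/\tilde q_1)'\ge c.$$
\end{lem}

\begin{proof}
For $j\ge1$ and every $H$,
\begin{equation}\label{eq:gam}
\gamma(j)=H(2H-1)\int_0^1\!\!\int_0^1e^{-\delta(x+y)}(j+x-y)^{2H-2}dx\,dy .
\end{equation}
Hence the factorization holds with
$$\tilde q_i=2H(1-H)\,\Es\big[e^{-\delta(x+y)}(i+V)^{2H-3}\big],\qquad V=\frac{K+x}m+z-\frac ym,$$
where $x,y,z$ are uniform on $[0,1]$, $K$ is uniform on $\{0,\dots,m-1\}$, and all four are independent. We have $i+V\ge\frac12$, except if $i=m=1$. In that case the density of $1+V$ at $t$ is at most $t^2/2$. This gives the first two bounds. It also shows that $\tilde q_i$ and $\tilde q_i'$ are within $O(\delta)$ of their values at $\delta=0$, so we may take $\delta=0$.

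Then $(\log\tilde q_2/\tilde q_1)'=2(\Es_2\log t-\Es_1\log t)$, where $\Es_i$ refers to the density proportional to $t^{2H-3}p_m(t-i)$ and $p_m$ is the density of $V$. As a convolution of uniform densities, $p_m$ is log-concave. So $p_m(t-2)/p_m(t-1)$ is nondecreasing and nonconstant, and the derivative is positive. The same holds for $m=\infty$. Continuity on the compact set $\{1,2,\dots,\infty\}\times[h_0,1-h_0]$ completes the proof.
\end{proof}

When $rH_0<1$, we improve on \eqref{eq:ratio} by using more lags and a low frequency. Fix $J\ge3$ and a sequence $\eta\to0$. Let $M$ be the median of the $|U_{k+1}-U_k|$, and put $\widehat u=\eta\,2^{-\lceil\log_2M\rceil}$. Set
$$e_j(\xi)=1-\cos j\xi,\qquad\Omega(H)=\big(2\langle f_{H,0}^2\,e_je_l\rangle\big)_{1\le j,l\le J}.$$
Let $(\widehat H_N,\widehat a,\widehat\psi)$ minimize, over $\mathcal H\times[0,\infty)\times\mathbb R$, the quadratic form with matrix $\Omega(\widehat H(1,\widehat u))^{-1}$ in the residuals
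\begin{equation}\label{eq:gls}
L_j(\widehat u)-a\,d_j(H,\delta)-\psi,\qquad1\le j\le J.
\end{equation}
Finally put $\widehat\sigma_N=\sqrt{\widehat a}\,/(\widehat u\,\Delta^{\widehat H_N})$.

\begin{thm}\label{thm:clt}
Let $rH_0<1$, $\eta\to0$ and $\varepsilon/\eta^4\to0$. Then
$$\Big(\sqrt N(\widehat H_N-H),\ \frac{\sqrt N}{\log(1/\Delta)}\,\frac{\widehat\sigma_N-\sigma}\sigma\Big)\stackrel{\cal L}{\longrightarrow}(\chi,\chi),\qquad\chi\sim{\cal N}(0,\Gamma_*^J),$$
and $\Gamma_*^J\to\Gamma_*$ as $J\to\infty$. If moreover $\sqrt N\varepsilon/\eta^2\to0$ and $\psi$ is set to zero in \eqref{eq:gls}, the same holds with a variance $\Gamma_0^J$ that tends to $\Gamma_0$.
\end{thm}

\begin{proof}
\emph{Step 1: the frequency.} For any random variable $z$, we have $\Es(1\wedge z^2)\le C\sup_{|t|\le1}(1-\Es\cos tz)$. By \eqref{eq:psi},
\begin{equation}\label{eq:small}
\Es\big[1\wedge u^2(\zeta_2-\zeta_1)^2\big]\le C\Delta|u|^r.
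\end{equation}
Since $\varepsilon\to0$, it follows that $(\zeta_2-\zeta_1)/s\to0$ in probability. By \eqref{eq:f}, the sequence $(G_{k+j}-G_k)_k$ has a uniformly bounded spectral density for fixed $j$. Its empirical distribution therefore converges to ${\cal N}(0,2d_j(H_0,0))$, and $M/s$ converges in probability to a positive constant.

With probability tending to one, $\widehat u$ thus takes one of a bounded number of deterministic values $u$, each with $v:=us\asymp\eta$. We fix such a value. This is legitimate because the leading term of the expansion \eqref{eq:lin} below does not depend on it. Note that $\psi=\psi(u)\le C\varepsilon$.

\emph{Step 2: reduction to the unobserved Gaussian variations.} Fix $j\le J$ and put
$$g_k=G_{k+j}-G_k,\qquad z_k=u(\zeta_{k+j}-\zeta_k),\qquad V_j=\frac1{2N}\sum_{k=1}^{N-j}g_k^2 .$$
Consider $F=\sum_{k\le N-j}\big[1-\cos(vg_k+z_k)-v^2g_k^2/2\big]$. Given $G$, its terms are $j$-dependent, and their variances are at most $C\varepsilon$ by \eqref{eq:small}. So $\Es\Var(F|G)\le CN\varepsilon$.

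Next, $\Es[F|G]=\sum_k\Phi(g_k)$ with $\Phi(x)=1-e^{-\psi}\cos vx-v^2x^2/2$, and $|\Phi'(x)|\le v^2\psi|x|+v^4|x|^3$. The covariance matrix of $(g_k)$ has bounded operator norm. The Gaussian Poincar\'e inequality gives $\Var\Es[F|G]\le CN(v^4\psi^2+v^8)$. Altogether, $\Var F=o(Nv^4)$.

The $j$ terms of $1-S_j$ with $k>N-j$ contribute $O_P(v^2/N)$. Computing $\Es F$ from \eqref{eq:key}, we find
$$S_j=e^{-\psi-v^2d_j}-v^2(V_j-d_j)+o_P(v^2N^{-1/2}).$$
Since $V_j-d_j=O_P(N^{-1/2})$ and the exponential tends to one,
\begin{equation}\label{eq:oracle}
v^{-2}L_j=d_j+v^{-2}\psi+(V_j-d_j)+o_P(N^{-1/2}).
\end{equation}

A linear combination of the $NV_j$ is a quadratic form in $(G_{k+1}-G_k)_k$ whose matrix has bounded norm. It is thus a sum of independent $\chi^2_1$ variables with bounded weights. Parseval's identity gives $N\Cov(V_j,V_l)\to\Omega_{jl}(H_0)$. By Lyapunov's theorem, $\sqrt N(V_j-d_j)_{j\le J}$ converges in law to ${\cal N}(0,\Omega(H_0))$.

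\emph{Step 3: least squares.} By \eqref{eq:oracle}, $v^{-2}L_j\to d_j(H_0,0)$ in probability, so Lemma \ref{lem:ratio} shows that $\widehat H(1,u)$ is consistent. The fitted values in \eqref{eq:gls}, divided by $v^2$, have the same limits. Taking their differences at lags $1,2,3$ and using Lemma \ref{lem:ratio} again gives $\widehat H_N\to H_0$ and $\widehat a/v^2\to1$.

The limiting Jacobian $\mathsf D$ has columns $(\partial_Hd_j)$, $(d_j)$ and $(1)$. It has full rank since $(q_2/q_1)'\neq0$. Linearizing the normal equations yields $\widehat a/v^2-1=O_P(N^{-1/2})$ and
\begin{equation}\label{eq:lin}
\widehat H_N-H=\sum_{j\le J}\omega_j(V_j-d_j)+o_P(N^{-1/2}),
\end{equation}
with weights $\omega_j$ depending only on $H_0$ and $J$. The limit variance $\Gamma_*^J$ is the first diagonal entry of $(\mathsf D^\top\Omega(H_0)^{-1}\mathsf D)^{-1}$. The claim for $\sigma$ follows from
$$\log(\widehat\sigma_N/\sigma)=\tfrac12\log(\widehat a/v^2)+(\widehat H_N-H)\log(1/\Delta)$$
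and $\log(1/\Delta)\le\log N$. Under the additional assumption, $v^{-2}\psi=o(N^{-1/2})$, and the same argument applies without the third column.

\emph{Step 4: the limit in $J$.} Let $\mathcal F_J$ be the span of $f_0e_1,\dots,f_0e_J$. It consists of the products of $f_0e_1$ with the even trigonometric polynomials of degree less than $J$. As $f_0e_1$ is bounded and almost everywhere positive, $\bigcup_J\mathcal F_J$ is dense among the even functions of $L^2$.

The three columns of $\mathsf D$ are $(\langle f_0e_jg\rangle)_j$ for $g=\ell$, $1$ and $1/f_0$. Let $\ell_J,1_J,k_J$ be the elements of $\mathcal F_J$ having these scalar products with the $f_0e_j$. Then $\mathsf D^\top\Omega(H_0)^{-1}\mathsf D$ is half their Gram matrix, so
$$2/\Gamma_*^J=\min_{\alpha,\beta}\|\ell_J+\alpha1_J+\beta k_J\|^2,\qquad2/\Gamma_0^J=\min_\alpha\|\ell_J+\alpha1_J\|^2 .$$
The functions $\ell_J$ and $1_J$ are orthogonal projections and converge to $\ell$ and $1$. If $H_0>\frac14$, then likewise $k_J\to1/f_0$, and the proof is complete.

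Let $H_0\le\frac14$. Since $k_J$ is the projection of $k_{J+1}$, its norm is nondecreasing. If it were bounded, $k_J$ would converge to some $k\in L^2$ with $\langle e_j(f_0k-1)\rangle=0$ for all $j$. This forces $k=1/f_0$, which is not in $L^2$. Hence $\|k_J\|\to\infty$. Testing against each fixed $f_0e_j$ shows that $k_J/\|k_J\|\to0$ weakly. This unit vector is thus asymptotically orthogonal to $\ell_J$ and $1_J$, and $\Gamma_*^J\to\Gamma_0$.
\end{proof}

\begin{remark}
The choice $\eta=1/\log(1/\Delta)$ always satisfies the first set of assumptions. The resulting estimator uses neither $r$ nor $A$. For $H_0<\frac12$ one may take $r=2$, so that the small jumps are unrestricted and a Brownian component is allowed.
\end{remark}

\subsection{Estimation of $H$ and $\sigma$ when the jumps may dominate}

Let now $r<2$ and $rH_0\ge1$, so that $r>1$ and $H_0>\frac12$. The L\'evy increments can be of order $\Delta^{1/r}$, and $\rho$ plays the role of a signal-to-noise ratio. The effective sample size will be
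\begin{equation}\label{eq:n}
n=N\rho^2\quad\text{if }H_0<\tfrac34,\qquad n=N\rho^{1/(2H-1)}\quad\text{if }H_0>\tfrac34 .
\end{equation}
As $N\ge1/\Delta$ and $r<2$, in both cases $n$ exceeds a positive power of $1/\Delta$.

Take $u=\Delta^{-1/r}$. If $H_0<\frac34$, set $\widehat m=1$. If $H_0>\frac34$, first compute $\widetilde H=\widehat H(m_0,u)$ with $m_0=\lceil\Delta^{2/r-2}\rceil$. Then let $\widehat m$ be the smallest element of $\{1,2,4,\dots\}$ which is at least $\Delta^{-(2\widetilde H-2/r)/(2\widetilde H-1)}$.

\begin{thm}\label{thm:rate}
Let $r<2$, $rH_0\ge1$ and $H_0\neq\frac34$. Suppose that $\rho$ is bounded, which is automatic if $rH_0>1$. Then
$$\widehat H(\widehat m,u)-H=O_P(n^{-1/2}),\qquad\widehat\sigma(\widehat m,u)-\sigma=O_P\big(n^{-1/2}\log(1/\Delta)\big).$$
\end{thm}

\begin{proof}
Let $m$ be deterministic, with $m=1$ if $H_0<\frac34$. Put
$$a=u^2s^2=\sigma^2\rho,\qquad B=am^{2H-1},\qquad b=B/m\le C.$$
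We claim that, if $(m+B^2)/N\to0$, then
\begin{equation}\label{eq:claim}
Q_i=aq_i(H)+O_P\Big(\frac{1+B}{\sqrt{Nm}}\Big).
\end{equation}
Write $Q_i=\sum_{m\le j<4m}w_jL_j$, where $|w_j|\le1/m$ and $\sum w_j=0$. Put $S=\sum w_jS_j$. By \eqref{eq:gam}, $0\le\gamma(j)\le C(1+|j|)^{2H-2}$.

\emph{Step 1: means.} By \eqref{eq:psi}, $p:=e^{-\psi(u)-a\gamma(0)}\ge c$. We have
$$\mu_j:=\Es S_j=p\Big[\Big(1-\frac jN\Big)e^{a\gamma(j)}+\frac jNe^{a\gamma(N-j)}\Big].$$
Both exponents are $O(b)$. Therefore $1/\mu_j=1/p+O(b)$ and
$$-\sum w_j\log\mu_j=aq_i+O(bm/N).$$

\emph{Step 2: Gaussian fluctuations.} For a centered Gaussian pair $(x,x')$,
$$\Cov(\cos x,\cos x')=e^{-(\Var x+\Var x')/2}\big(\cosh\Cov(x,x')-1\big)\le\Cov(x,x')^2.$$
We apply this to $\Es[S_j|G]=e^{-\psi}N^{-1}\sum_k\cos\sqrt a(G_{k+j}-G_k)$, with indices modulo $N$, treating $k\le N-j$ and $k>N-j$ separately. In the first group, the squared covariances of the $G_{k+j}-G_k$ sum to at most
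$$N\langle f^2|1-e^{ij\xi}|^4\rangle\le CN\int_0^\pi\xi^{2-4H}(1\wedge m\xi)^4d\xi\le CNm^{4H-3}.$$
In the second, they sum to at most $C\sum_{k,l\le j}(1+|k-l|)^{4H-4}\le Cm^{4H-2}$. Both bounds use that $H_0>\frac34$ or $m=1$. Hence $\Var\Es[S_j|G]\le CB^2/(Nm)$, and the same bound holds for $S$.

\emph{Step 3: L\'evy fluctuations.} We apply the Efron-Stein inequality to $(\zeta_k)$ given $G$. It gives at once $\Es\Var(S_j|G)\le C/N$. Put $\mathcal E_k=e^{iuU_k}$. The part of $S$ that depends on $\zeta_k$ is
$$\frac1N\operatorname{Re}\Big(\overline{\mathcal E_k}\sum_jw_j(\mathcal E_{k+j}+\mathcal E_{k-j})\Big).$$
The inner sum does not depend on $\zeta_k$, and it is centered because $\sum w_j=0$. For distinct $l,l'\in\{1,\dots,N\}$,
$$|\Cov(\mathcal E_l,\mathcal E_{l'})|=p(e^{a\gamma(l-l')}-1)\le Ca|l-l'|^{2H-2}.$$
The inner sum involves $O(m)$ indices, so its second moment is at most $C(1+B)/m$. Hence $\Es\Var(S|G)\le C(1+B)/(Nm)$.

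\emph{Step 4: logarithms.} We have shown that
$$\Var S\le\frac{C(1+B)^2}{Nm},\qquad\Var S_j\le\omega^2:=\frac{C(1+b^2m)}N.$$
Since $m\omega^2\to0$, we have $\max_j|S_j-\mu_j|\to0$ in probability. Taylor's formula and Step 1 give
$$Q_i=aq_i-p^{-1}(S-\Es S)+O_P(bm/N+b\omega+\omega^2).$$
As $b\le C$ and $b\sqrt{m/N}=B/\sqrt{Nm}$, this proves \eqref{eq:claim}.

\emph{Step 5: the scale.} By Lemma \ref{lem:ratio}, $aq_i\asymp B/m$. So $Q_i$ has relative error of order
$$\epsilon_m=(1+1/B)\sqrt{m/N}.$$
If $\epsilon_m\log(1/\Delta)\to0$ and $m\le1/\Delta$, the same lemma gives $\widehat H(m,u)-H=O_P(\epsilon_m)$ and $\widehat\sigma(m,u)-\sigma=O_P(\epsilon_m\log(1/\Delta))$. Since $\epsilon_1\asymp(N\rho^2)^{-1/2}$, the case $H_0<\frac34$ is proved.

Let $H_0>\frac34$. For $m=m_0$ we have $B\asymp\Delta^{-(2-2H)(2/r-1)}$, so $B\ge c$ and $B^2/N\to0$. Hence $\widetilde H-H=O_P(\Delta^{1/r-1/2})$. With probability tending to one, $\widehat m$ then takes one of at most three deterministic values $m\asymp\rho^{-1/(2H-1)}$. For each of them, $B\asymp1$ and $\epsilon_m\asymp n^{-1/2}$.
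\end{proof}

\begin{remark}
For given $r$, the data indicate which procedure to use. With probability tending to one, the event $M>\Delta^{1/r}\log(1/\Delta)$ holds in the setting of Theorem \ref{thm:clt} and, by \eqref{eq:small}, fails in that of Theorem \ref{thm:rate}. In the latter, \eqref{eq:claim} with $m=1$ shows that the event $Q_1>\Delta^{3/2-2/r}$ separates $H_0<\frac34$ from $H_0>\frac34$.
\end{remark}

\subsection{Estimation of the drift $\lambda$ and plug-in}\label{sec:lambda}

The two steps of \cite{BI} are taken here in the opposite order. The drift is estimated first, from a subsample with step $h=\Delta\lceil1/\Delta\rceil\in[1,2]$. Put $K=\lfloor T/h\rfloor$ and
$$D_k=Y_{kh}-Y_{(k-1)h},\qquad\widehat c_j=\frac1K\sum_{k=1}^{K-j}D_kD_{k+j},\quad j\ge0,$$
an empty sum being zero. For $\theta=(\kappa,\alpha,H,\tau)$, define
$$\Psi_\theta(\xi)=\frac{\alpha f_{H,\kappa}(\xi)+\tau}{|1-e^{-\kappa-i\xi}|^2},\qquad c_j(\theta)=\big\langle|1-e^{i\xi}|^2\,\Psi_\theta\cos j\xi\big\rangle .$$
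Let $\widehat\theta$ minimize $\sum_{j\geq0}2^{-j}(\widehat c_j-c_j(\theta))^2$ over the compact set
$$[\underline\lambda,2\overline\lambda]\times[\underline\sigma^2,4\overline\sigma^2]\times\mathcal H\times[0,2A].$$
Following Le Cam's discretization device, let $\widehat\lambda_N$ be a point of $(\underline\lambda+T^{-1/2}\mathbb Z)\cap[\underline\lambda,\overline\lambda]$ closest to $\widehat\kappa/h$.

\begin{thm}\label{thm:lambda}
For every $r\in(0,2]$, we have $\widehat\lambda_N-\lambda=O_P(T^{-1/2})$. Theorems \ref{thm:clt} and \ref{thm:rate} remain true, with the same variances, when the estimators are computed with $\widehat\lambda_N$ in place of $\lambda$.
\end{thm}

\begin{proof}
None of the statistics changes when a constant is added to $Y$. Subtracting $\Es Z_1/\lambda$, we may assume that $Z$ is centered and that $y_0$ stays bounded. Then $\Es Y_t^4\le C$ and $\|Y_{t+x}-Y_t\|_{L^2}\le C(x^H+x^{1/2})$ for $0\le x\le1$.

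\emph{Step 1: moments.} Let $Y^\dag$ be the stationary solution, so that $Y_t-Y^\dag_t=e^{-\lambda t}(y_0-Y_0^\dag)$. By \eqref{eq:U} with step $h$, the increments of $(Y^\dag_{kh})$ have covariances $c_j(\theta)$. Here $\kappa=\lambda h$, $\alpha=\sigma^2h^{2H}$, and $\tau$ is the variance of the L\'evy term.

These increments are the sum of two independent sequences. One is Gaussian with bounded spectral density. The other is a moving average, with geometrically decaying coefficients, of i.i.d. variables with bounded fourth moments. The covariances are thus square summable and the fourth cumulants are summable, uniformly. It follows that $\Es(\widehat c_j-c_j(\theta))^2\le C(1+j^2)/K$. Hence
$$\sum_j2^{-j}\big(c_j(\widehat\theta)-c_j(\theta)\big)^2=O_P(1/T).$$

\emph{Step 2: identification.} As in \cite{TC}, we use the singularity of the spectrum at zero. For small $\xi>0$,
$$\Psi_\theta(\xi)=\frac{\alpha c_H\,\xi^{1-2H}}{\kappa^2+\xi^2}+\text{a function analytic at }0 .$$
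The exponent $1-2H\in(-1,1)$ is not an integer. So $\Psi_\theta$ determines $H$ and the coefficients $\alpha c_H/\kappa^2$ and $-\alpha c_H/\kappa^4$ of $\xi^{1-2H}$ and $\xi^{3-2H}$. It therefore determines $\alpha$, $\kappa$, and then $\tau$.

Suppose that the derivative of $\Psi_\theta$ in a direction $\dot\theta$ vanishes. The term in $\xi^{1-2H}\log\xi$ forces $\dot H=0$. The same two coefficients force $\dot\alpha=\dot\kappa=0$, and then $\dot\tau=0$. Thus $\theta\mapsto(c_j(\theta))$ is an injective $C^1$ immersion into the weighted sequence space, on a neighborhood of a compact set. Its inverse is Lipschitz on the image of that set, which proves the first assertion.

\emph{Step 3: an entropy bound.} Up to an event of arbitrarily small probability, $\widehat\lambda_N$ takes a bounded number of deterministic values $\lambda'$ with $|\lambda'-\lambda|\le CT^{-1/2}$. Fix one. The process $Y$ solves \eqref{eq:model} with drift $\lambda'$ when $W^H$ is replaced by
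$$W'=W^H+\frac{\lambda'-\lambda}\sigma\int_0^\cdot Y_t\,dt .$$
The law of a Brownian motion plus an adapted shift has relative entropy, with respect to Wiener measure, at most half the expected squared Cameron-Martin norm of the shift \cite{Le}. This carries over to fBM through its Volterra representation \cite{DU}, and we apply it given $Z$.

Let $\widehat Y(\xi)=\int_0^Te^{-i\xi t}Y_t\,dt$. For step functions $g$, we have $\Es(\int g\,dW^H)^2=\frac{c_H}{2\pi}\int_{\mathbb R}|\widehat g|^2|\xi|^{1-2H}d\xi$. By duality, the squared Cameron-Martin norm of $\int_0^\cdot Y$ on $[0,T]$ is at most $C\int_{\mathbb R}|\widehat Y|^2|\xi|^{2H-1}d\xi$. Integration by parts gives
$$(\lambda+i\xi)\widehat Y(\xi)=y_0-e^{-i\xi T}Y_T+\int_0^Te^{-i\xi t}\,d(\sigma W_t^H+Z_t).$$
The second moment of the right-hand side is at most
$$CT+C\int_{\mathbb R}(T^2\wedge y^{-2})\,|\xi+y|^{1-2H}dy\le CT(1+|\xi|^{1-2H}).$$
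Since $(1+|\xi|^{2H-1})/(\lambda^2+\xi^2)$ is integrable, the expected squared norm is $O(T)$. So the law $P'$ of $(W',Z)$ on $[0,T]$ has entropy at most $C(\lambda'-\lambda)^2T\le C$ relative to the law $P$ of $(W^H,Z)$.

\emph{Step 4: plug-in.} Bounded entropy implies $P'(E)\le C/\log(1/P(E))$ for every event $E$. So every $O_P$ or $o_P$ statement proved for the model with drift $\lambda'$ remains true with $W'$ in place of $W^H$. This settles Theorem \ref{thm:rate}. It also gives the bound on $\widehat a$, and \eqref{eq:lin} with quantities $G'$, $V_j'$, $d'_j$ built from $(\lambda',W')$.

It remains to compare these with $G$, $V_j$, $d_j$. Changing $\lambda$ to $\lambda'$ in the kernel of $G_k$ has an effect $O(|\lambda'-\lambda|\Delta)$ in $L^2$, by integration by parts. In particular $d'_j-d_j=O(|\lambda'-\lambda|\Delta)$. The shift $W'-W^H$ enters $G'_{k+j}-G'_k$ only through $Y_{t+j\Delta}-Y_t$. Hence
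$$\|(G'_{k+j}-G'_k)-(G_{k+j}-G_k)\|_{L^2}\le C|\lambda'-\lambda|\big(\Delta+\Delta^{3/2-H}\big).$$
As $\sqrt N|\lambda'-\lambda|\le C\Delta^{-1/2}$, we obtain
$$\sqrt N\,\Es\big|(V'_j-d'_j)-(V_j-d_j)\big|\le C(\Delta^{1/2}+\Delta^{1-H})\longrightarrow0 .$$
So \eqref{eq:lin} holds with the same leading term for each value of $\lambda'$, and hence for $\widehat\lambda_N$.
\end{proof}

\begin{remark}
The rate $\sqrt T$ is optimal. With $Z=0$, Step 3 shows that two drifts at distance $cT^{-1/2}$ cannot be distinguished consistently.
\end{remark}

\begin{remark}\label{rem:tails}
When $T$ is bounded, $\widehat\lambda_N$ can be replaced by any constant in $[\underline\lambda,\overline\lambda]$. Theorems \ref{thm:clt} and \ref{thm:rate} then hold for every fixed L\'evy process with $\int(|x|^r\wedge1)\nu(dx)<\infty$, and with $\varsigma=0$ if $r<2$. Indeed, with probability arbitrarily close to one, such a process coincides on $[0,T]$ with a member of $\mathcal Z_r$ for large $A$. This covers the stable processes of index less than $r$.
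\end{remark}

\section{Minimax analysis of the estimators}\label{sec:opt}

In this section $\varepsilon$ and $\rho$ are evaluated at $H_0$. Let $n=N$ if $rH_0<1$, and otherwise let $n$ be given by \eqref{eq:n} at $H=H_0$. The local minimax risk is
$$\mathcal R_N(R)=\inf_{\widehat H}\ \sup\Big\{n\,\Es(\widehat H-H)^2:\ Z\in\mathcal Z_r,\ \vartheta\in\Theta,\ |H-H_0|\le Rn^{-1/2}\Big\},$$
where the infimum runs over all estimators based on $X_0,\dots,X_N$. Since $\log(1/\Delta)=o(\sqrt n)$, we have $\Delta^{H-H_0}\to1$ uniformly on this set.

We use the van Trees inequality \cite{GL} in the following form. If a smooth family $(P_t)_{|t|\le R}$ has Fisher information at most $I$, then every estimator satisfies
\begin{equation}\label{eq:vt}
\sup_t\Es_t(\widehat t-t)^2\ge(I+\pi^2/R^2)^{-1}.
\end{equation}
For a centered Gaussian vector with covariance $\Sigma_t$, the information is $\frac12\tr[(\Sigma_t^{-1}\dot\Sigma_t)^2]$. Let $\Tp(F)$ be the $N\times N$ Toeplitz matrix with symbol $F$, and let $\mathcal K_N$ be the Fej\'er kernel of unit mass.

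\begin{lem}\label{lem:toep}
Let $F>0$ and $g$ be real even functions, with $F$, $1/F$ and $g^2/F$ integrable. Then $\Tp(F)^{-1}\le\Tp(1/F)$ and
$$\tr\big[(\Tp(F)^{-1}\Tp(g))^2\big]\le N\big\langle(g/F)^2\,W_N\big\rangle,\qquad W_N=F\cdot(\mathcal K_N*F^{-1}).$$
If $F\asymp|\xi|^{1-2H}+b$ with $0\le b\le C$ and $H\in\mathcal H$, then $W_N\le C$ for $H<\frac12$, and $W_N\le C(1+|N\xi|^{1-2H})$ for $H>\frac12$.
\end{lem}

\begin{proof}
Identify vectors with polynomials in $e^{i\xi}$ of degree less than $N$. Then
$$x^*\Tp(F)^{-1}x=\sup_y\big\langle2\operatorname{Re}(x\bar y)-F|y|^2\big\rangle\le\langle|x|^2/F\rangle,$$
which is the first claim. Let $(p_k)$ be an orthonormal basis of these polynomials in $L^2(F)$. By Bessel's inequality, the trace is
$$\sum_{k,l}|\langle gp_k\bar p_l\rangle|^2\le\Big\langle\frac{g^2}F\sum_k|p_k|^2\Big\rangle .$$
With $x=(e^{ik\xi})_{k<N}$, the first claim gives
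$$\sum_k|p_k(\xi)|^2=x^*\Tp(F)^{-1}x\le N(\mathcal K_N*F^{-1})(\xi).$$
The bounds on $W_N$ follow from $F^{-1}\le C\min(|\xi|^{2H-1},1/b)$ and
$$\mathcal K_N*|\cdot|^{2H-1}(\xi)\le C(|\xi|+1/N)^{2H-1},$$
which is a consequence of $\mathcal K_N(y)\le C\min(N,N^{-1}y^{-2})$.
\end{proof}

\subsection{The exact efficiency bound when $rH<1$}

The least favorable jumps imitate a Gaussian white noise of variance $O(N^{-1/2})$. This cannot be checked one observation at a time, as in \cite{JR}, because the observations are dependent and, for $H<\frac12$, their covariance matrix is nearly singular. The next lemma handles both difficulties.

\begin{lem}\label{lem:tv}
Let $G\sim{\cal N}(0,\Sigma)$ in $\mathbb R^N$ and $P=\Sigma^{-1}$. Let $\zeta$ be independent of $G$, with i.i.d. compound Poisson coordinates of variance $\tau$, whose L\'evy measure $\Pi$ is symmetric and supported in $[-\varpi,\varpi]$. If $\varpi^2\max_{k,l}|P_{kl}|\le1$, then the total variation distance between the law of $G+\zeta$ and ${\cal N}(0,\Sigma+\tau I)$ is at most
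$$\tau\varpi^2\Big(\sum_{k,l}P_{kl}^4\Big)^{1/2}.$$
\end{lem}

\begin{proof}
Let $\varphi$ be the density of $G$. For $t\in[0,1]$, let $\pi_t$ be the law of a vector with i.i.d. symmetric infinitely divisible coordinates, with L\'evy measure $t\Pi$ and Gaussian variance $(1-t)\tau$. Taking Fourier transforms shows that $\partial_t(\varphi*\pi_t)=(\mathcal A\varphi)*\pi_t$, where
$$\mathcal A\varphi=\sum_k\int\Big[\varphi(\cdot-y\mathbf e_k)-\varphi-\frac{y^2}2\partial_k^2\varphi\Big]\Pi(dy)$$
and $(\mathbf e_k)$ is the canonical basis. Convolution contracts $L^1$, so the distance is at most $\int|\mathcal A\varphi|\le\|(\mathcal A\varphi/\varphi)(G)\|_{L^2}$.

Now expand in Wick powers:
$$\frac{\varphi(G-y\mathbf e_k)}{\varphi(G)}=e^{y(PG)_k-y^2P_{kk}/2}=\sum_{q\ge0}\frac{y^q}{q!}:\!(PG)_k^q\!:\,.$$
In $\mathcal A\varphi/\varphi$, the terms $q=0,2$ cancel and the odd terms integrate to zero. The vector $PG$ has covariance $P$. Orthogonality of Wick powers gives
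$$\|(\mathcal A\varphi/\varphi)(G)\|_{L^2}^2=\sum_{k,l}\ \sum_{q=4,6,\dots}\frac{P_{kl}^q}{q!}\Big(\int y^q\,\Pi(dy)\Big)^2 .$$
Since $\int y^q\Pi(dy)\le\tau\varpi^{q-2}$, this is at most $\tau^2\varpi^4\sum_{k,l}P_{kl}^4$.
\end{proof}

\begin{thm}\label{thm:exact}
Let $rH_0<1$. Then both $\lim_{R\to\infty}\liminf_N\mathcal R_N(R)$ and $\lim_{R\to\infty}\limsup_N\mathcal R_N(R)$ are equal to
$$\begin{cases}\Gamma_0&\text{if }H_0\le\frac14\text{ or }N\Delta^{2-2rH_0}\to0,\\[2pt]\Gamma_*&\text{if }H_0>\frac14\text{ and }N\Delta^{2-2rH_0}\to\infty.\end{cases}$$
Moreover, $\Gamma_*>\Gamma_0$ whenever $H_0>\frac14$. The lower bounds hold even if $\lambda$ is known and $Z$ is known to be a symmetric compound Poisson process.
\end{thm}

\begin{proof}
\emph{Step 1: upper bounds.} Project $\widehat H_N$ on the interval $|H-H_0|\le R/\sqrt N$. This decreases the loss and bounds it by $4R^2$. Theorems \ref{thm:clt} and \ref{thm:lambda} hold along every sequence of parameters, so $\limsup_N\mathcal R_N(R)\le\Gamma_*^J$ for every $J$. If $N\varepsilon^2\to0$, the choice $\eta=(\sqrt N\varepsilon)^{1/4}$ gives the bound $\Gamma_0^J$. It remains to let $J\to\infty$.

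\emph{Step 2: the least favorable family.} Fix $\lambda$, a value $\sigma_0\in(\underline\sigma,\overline\sigma)$ and real numbers $\alpha,\beta$. In the first case of the theorem, take $\beta=0$. Put $s_0=\sigma_0\Delta^{H_0}$ and, for $|t|\le R$,
$$H_t=H_0+\frac t{\sqrt N},\qquad\sigma_t^2\Delta^{2H_t}=s_0^2e^{\alpha t/\sqrt N},\qquad\tau_t=\frac{|\beta|R+\beta t}{\sqrt N}.$$
Then $\sigma_t\to\sigma_0$ uniformly, so these parameters lie in $\Theta$ for large $N$.

If $\beta=0$, take $Z=0$. Otherwise put $\varpi=(\sqrt N\varepsilon)^{-1/2}$, which tends to zero. Let $Z$ be symmetric compound Poisson with jumps $\pm\varpi s_0$, with intensity chosen so that $\Var(\zeta_k/s_0)=\tau_t$. This intensity is at most $C\tau_t/(\varpi^2\Delta)$. Therefore
$$\int(|x|^r+x^4)\nu(dx)\le\frac{C\varpi^{r-2}}{\sqrt N\varepsilon}=C\varpi^r\longrightarrow0,$$
and $Z\in\mathcal Z_r$ for large $N$.

The data are equivalent to $(U_k/s_0)_{k\le N}$. We compare their law with
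$${\cal N}(0,\Tp(F_t)),\qquad F_t=e^{\alpha t/\sqrt N}f_{H_t,\delta}+\tau_t.$$
The two laws coincide if $\beta=0$. If $\beta\ne0$, then $H_0>\frac14$. By Lemma \ref{lem:toep}, the precision matrix of the Gaussian part satisfies $0\le P\le C\,\Tp(1/f)$, with $f=f_{H_t,\delta}$. By \eqref{eq:f},
$$\max_{k,l}|P_{kl}|\le C\langle1/f\rangle\le C,\qquad\sum_{k,l}P_{kl}^2\le C\tr[\Tp(1/f)^2]\le CN\langle f^{-2}\rangle\le CN.$$
Lemma \ref{lem:tv} bounds the total variation distance by $C\tau_t\varpi^2\sqrt N\le C\varpi^2$, uniformly in $t$. Estimators of $t$ may be restricted to $[-R,R]$, so the two families have the same minimax risk up to $o(1)$.

\emph{Step 3: its information.} Along any sequence of values of $t$, and for $\xi\neq0$,
$$\sqrt N\,\dot F_t/F_t\longrightarrow\ell+\alpha+\beta/f_0,\qquad F_t\cdot(\mathcal K_N*F_t^{-1})\longrightarrow1.$$
The second limit holds because $F_t^{-1}$ is bounded in $L^1$ and tends to $1/f_0$ locally uniformly away from zero. By \eqref{eq:f},
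$$N(\dot F_t/F_t)^2\le C\big(1+\log^2|\xi|+\beta^2|\xi|^{4H_t-2}\big).$$
The weight $W_N$ is at most $C$ if $H_0<\frac12$, and at most $C|\xi|^{1-2H_t}$ if $H_0>\frac12$. As $\beta=0$ when $H_0\le\frac14$, dominated convergence applies. By Lemma \ref{lem:toep}, the Fisher information of the Gaussian family is at most $\frac12\|\ell+\alpha+\beta/f_0\|^2+o(1)$, uniformly in $t$. The lower bounds follow from \eqref{eq:vt} on letting $R\to\infty$ and optimizing over the admissible $\alpha,\beta$.

\emph{Step 4: the loss is strict.} Let $H_0>\frac14$. By \eqref{eq:Gamma}, we must show that $\ell$ and $1/f_0$ have nonzero covariance under the uniform law on $(0,\pi)$. It suffices to prove that both are strictly monotone. Write
$$\sum_k|\xi+2\pi k|^{-1-2H}=\frac1{\Gamma(H+\frac12)}\int_0^\infty x^{H-1/2}\,\mathsf h_x(\xi)\,dx,\qquad\mathsf h_x(\xi)=\sum_ke^{-x(\xi+2\pi k)^2}.$$
Up to a term free of $\xi$, $\partial_H\log f_{H,0}(\xi)$ is thus the mean of $\log x$ under the density proportional to $x^{H-1/2}\mathsf h_x(\xi)$. Poisson summation and Jacobi's triple product give
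$$\mathsf h_x(\xi)=c(x)\prod_{k\ge1}\Big(1+\frac{\cos\xi}{\cosh\frac{2k-1}{4x}}\Big).$$
For $0<\xi<\xi'<\pi$, each factor of $\mathsf h_x(\xi)/\mathsf h_x(\xi')$ is strictly increasing in $x$. Hence $\partial_H\log f_{H,0}$ is strictly decreasing on $(0,\pi)$ for every $H\in(0,1)$. This applies to $\ell$. Since $f_{1/2,0}=1$, it also shows that $\log f_0=\int_{1/2}^{H_0}\partial_H\log f_{H,0}\,dH$ is strictly monotone.
\end{proof}

\begin{remark}
For $H_0>\frac14$, the price of the unknown jumps is the factor
$$\frac{\Gamma_*}{\Gamma_0}=\frac1{1-\operatorname{corr}(\ell,1/f_0)^2}.$$
It depends on $H_0$ alone. It tends to infinity as $H_0\to\frac12$, because $(1-1/f_0)/(H_0-\frac12)-\ell$ then tends to zero in $L^2$.
\end{remark}

\subsection{The minimax rate when $rH\ge1$}

\begin{thm}\label{thm:lower}
Let $r<2$, $rH_0\ge1$ and $H_0\ne\frac34$. Then $\liminf_N\mathcal R_N(1)>0$, even if $\lambda$ and the law of $Z$ are known. The rate $\sqrt n$ of Theorem \ref{thm:rate} is therefore optimal.
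\end{thm}

\begin{proof}
Let $\mathsf g$ be a gamma subordinator such that $\mathsf g_1$ has shape $3$, and let $\widetilde W$ be an independent Brownian motion. Take
$$Z_x=\kappa\,\Delta^{1/r}\,\widetilde W(\mathsf g_{x/\Delta}).$$
This is a centered pure jump process, with $\int|y|^q\nu(dy)=C_q\kappa^q\Delta^{q/r-1}$ for $q>0$. So $Z\in\mathcal Z_r$ for a small fixed $\kappa$. We reveal $\mathsf g$ to the statistician, which can only lower the risk. Given $\mathsf g$, the vector $\Delta^{-1/r}\zeta$ is Gaussian with a diagonal covariance $\Lambda$. Its entries satisfy $\Lambda_k\ge c(\mathsf g_k-\mathsf g_{k-1})$, so $\Es\Lambda_k^{-2}\le C$.

Put $m=1$ if $H_0<\frac34$, and $m=\rho^{-1/(2H_0-1)}=N/n$ otherwise. For $|t|\le1$, let
$$H_t=H_0+t/\sqrt n,\qquad\sigma_t=\sigma_0(m\Delta)^{H_0-H_t}.$$
Since $\Delta\le m\Delta\le1$, we have $\sigma_t\to\sigma_0$. Given $\mathsf g$, the vector $\Delta^{-1/r}U$ is centered Gaussian with covariance $\Tp(F_t)+\Lambda$, where $F_t=\sigma_0^2\rho\,m^{2(H_0-H_t)}f_{H_t,\delta}$. By \eqref{eq:f},
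$$F_t\asymp\rho\,m^{2H_0-1}|m\xi|^{1-2H_t},\qquad|\dot F_t|\le Cn^{-1/2}\big(1+|\log|m\xi||\big)F_t.$$

The Hilbert-Schmidt norm of $\Sigma^{-1/2}\Tp(g)\Sigma^{-1/2}$ can only increase when $\Sigma$ is replaced by a smaller positive definite matrix. Split $\dot F_t=g_1+g_2$, and bound the covariance below by $\Tp(F_t)$ for $g_1$ and by $\Lambda$ for $g_2$. After averaging over $\mathsf g$, the Fisher information satisfies
$$I_t\le\tr\big[(\Tp(F_t)^{-1}\Tp(g_1))^2\big]+CN\langle g_2^2\rangle .$$
If $H_0<\frac34$, take $g_1=0$, which gives $I_t\le CN\rho^2/n=C$.

If $H_0>\frac34$, take $g_1=\dot F_t\mathbf 1_{\{|\xi|\le1/m\}}$. Lemma \ref{lem:toep}, the inequality $N\ge m$ and the substitution $y=m\xi$ give
$$I_t\le\frac{CN}{nm}\Big[\int_0^1(1+\log^2y)\,y^{1-2H_t}dy+\int_1^\infty(1+\log^2y)\,y^{2-4H_t}dy\Big]\le C.$$
In both cases \eqref{eq:vt} concludes the proof.
\end{proof}

\begin{remark}
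Along the families used in Theorems \ref{thm:exact} and \ref{thm:lower}, $\log\sigma_t$ is affine in $t$ with a slope of order $n^{-1/2}\log(1/\Delta)$. The rates for $\sigma$ in Theorems \ref{thm:clt} and \ref{thm:rate} are therefore optimal as well.
\end{remark}

\begin{remark}
Three questions are not settled here. If $H_0>\frac14$ and $N\Delta^{2-2rH_0}$ has a finite positive limit, the proof of Theorem \ref{thm:exact} only places the minimax constant in $[\Gamma_0,\Gamma_*]$. For $rH_0\ge1$, the value $H_0=\frac34$ is excluded, and logarithmic factors are to be expected there. Finally, for $rH_0\ge1$ and for the drift, optimality is proved for the rate and not for the constant.
\end{remark}

\end{document}
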